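# Slow Rates Are Optimal for Conditional Sampling: MMD meets Metric Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the slow convergence rate of nearest-neighbor conditional sampling be improved? Chatterjee, Choudhury and Hore (2025) bound the squared conditional MMD of their sampler, CGMMD, under a Lipschitz condition on inner products of conditional mean embeddings. With $d$ predictors, their bound contains a term of order at least $n^{-1/d}$, whereas Lipschitz regression suggests $n^{-2/(d+2)}$. We prove that under their condition no method achieves $o(n^{-1/d})$, for any kernel they allow. For $d\ge2$ and every such kernel, we show that the minimax exponent is $1/(d+\gamma)$, where $\gamma\in[0,1)$ is an entropy exponent of the kernel. For the Gaussian kernel $\gamma=0$, and for the Laplace kernel with $p$-dimensional responses $\gamma=p/(p+1)$. Derandomized CGMMD attains this exponent with one neighbor, while the best exponent for linear smoothers is $1/(d+1)$. We also determine how the error of CGMMD grows with the number of neighbors.

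## 1 Introduction

A conditional generator is a map $g$ for which $g(\eta,x)$, with independent noise $\eta$, should follow the law $P_x$ of a response $Y$ given $X=x$. Chatterjee, Choudhury and Hore (2025), henceforth CCH, train generators by minimizing a $k$-nearest-neighbor estimate of the expected conditional maximum mean discrepancy (ECMMD). Let $\mu_x$ and $\mu_{g,x}$ be the kernel mean embeddings of $P_x$ and of the law of $g(\eta,x)$. The squared ECMMD is
$$\mathcal L(g)=\mathbb E\|h_g(X)\|^2,\qquad h_g(x)=\mu_x-\mu_{g,x}.$$

### 1.1 The Smoothness Condition behind CGMMD

The central hypothesis of CCH is their Assumption 4.2(4), generalized in their Appendix E. For bounded predictors it reads
$$|\langle h_g(x),\,h_g(x_1)-h_g(x_2)\rangle|\le A\,|x_1-x_2|^\beta\qquad\text{for all }x,x_1,x_2\text{ and }g\in\mathcal G.\tag{1.1}$$
Their Theorem E.4 bounds the loss by a nearest-neighbor term, a complexity term and an approximation term. For $d\ge2\beta$ the first is $(k/n)^{\beta/d}$ up to logarithms. With $\beta=1$ and $k=o(\sqrt n)$, it gives the term $n^{-1/(2d)}$ in their Theorem 4.4.

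CCH suggest that the dependence on $d$ is intrinsic, but prove no lower bound. Classical arguments give only the lower bound $n^{-2\beta/(2\beta+d)}$ (Stone, 1982). Later work obtains regression-type fast rates for related generators (Chai et al., 2026; Martino et al., 2026), and the latter paper attributes the slow rate partly to the absence of localization. We show that under (1.1) the slow rate belongs to the problem itself.

### 1.2 Main Contributions

- **The minimax exponent for every kernel.** When $d\ge2\beta$, the exponent under (1.1) is $1/(d/\beta+\gamma)$. We obtain the rate up to constants for Laplace and Matérn kernels, and up to logarithms for the Gaussian kernel (Theorem 4.1).
- **A sharp dependence on $k$.** The exponent in $(k/n)^{\beta/d}$ cannot be improved, even for a class of bounded complexity that contains the true sampler. With few neighbors, derandomized CGMMD is optimal (Theorem 4.2 and Corollary 4.3).
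- **A separation from local averaging.** Linear smoothers lose a power of $n$, for every kernel (Theorem 4.5).

For $\beta=1$ and $d\ge2$, the rates are as follows.

| Kernel | Minimax rate, attained by derandomized CGMMD | Best linear smoother |
|---|---|---|
| Gaussian (up to logarithms) | $n^{-1/d}$ | $n^{-1/(d+1)}$ |
| Laplace | $n^{-1/(d+p/(p+1))}$ | $n^{-1/(d+1)}$ |
| Matérn of order $s$ | $n^{-1/(d+p/s)}$ | $n^{-1/(d+1)}$ |

## 2 Technical Background

We observe $n$ independent pairs $(X_i,Y_i)$, with $X_i$ uniform on $[0,1]^d$ and $Y_i\in\mathcal Y=[-1,1]^p$. Fix $\beta\in(0,1]$ and assume
$$D:=d/\beta\ge2,$$
which is automatic for $d\ge2$. The noise $\eta$ is uniform on $[0,1]$. Gaussian noise can be converted to this by the normal distribution function. Constants $c,C$ and those in $\lesssim,\asymp$ may depend on $d,p,\beta$ and the kernel.

**Assumption 2.1.** The kernel $\mathsf K$ on $\mathcal Y$ is positive definite, characteristic, and $L$-Lipschitz in each argument.

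This is the kernel assumption of CCH, and it is in force throughout. Let $\mathcal K$ be the RKHS, with norm $\|\cdot\|$. Write $\phi(y)=\mathsf K(y,\cdot)$ and $\mu_\nu=\int\phi\,d\nu$.

The Gaussian kernel is $e^{-a|y-y'|^2/2}$ with $a>0$. The Matérn kernel of order $s\ge p+1$ is $\psi(y-y')$ with $\hat\psi(\omega)\propto(a^2+|\omega|^2)^{-s/2}$. The case $s=p+1$ is the Laplace kernel.

### 2.1 The Model: Representation via Oscillation

Let $\Delta=\{\mu_Q-\mu_{Q'}:Q,Q'\text{ probability measures on }\mathcal Y\}$. This is a compact, convex, symmetric subset of $\mathcal K$. For $f\in\mathcal K$ put $\operatorname{osc}(f)=\max_{\mathcal Y}f-\min_{\mathcal Y}f$. The reproducing property gives
$$\operatorname{osc}(f)=\max_{u\in\Delta}|\langle f,u\rangle|,\qquad\text{so}\qquad \|u\|^2\le\operatorname{osc}(u)\lesssim\|u\|\quad(u\in\Delta).\tag{2.1}$$
Let $\mathcal M(A)$ be the set of conditional laws with
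$$\operatorname{osc}(\mu_x-\mu_{x'})\le A|x-x'|^\beta\qquad\text{for all }x,x'.$$

**Proposition 2.2.** *If the target and the laws of all $g\in\mathcal G$ lie in $\mathcal M(A)$, then (1.1) holds with constant $2A$. Conversely, if $\mathcal G$ contains the constant generators and (1.1) holds with constant $A$, then the target lies in $\mathcal M(2A)$.*

*Proof.* The first claim follows from (2.1), since $h_g(x)\in\Delta$. For the second, put $f=\mu_{x_1}-\mu_{x_2}$. For $g\equiv y$, condition (1.1) says $|\langle\mu_x,f\rangle-f(y)|\le A|x_1-x_2|^\beta$. Now compare two values of $y$. ∎

Thus $\mathcal M(A)$ describes, up to the constant, exactly the targets that (1.1) permits. Define
$$R_n=\inf_{\hat\mu}\ \sup_{\mathcal M(1)}\ \mathbb E\int\|\hat\mu_x-\mu_x\|^2\,dx .$$
The infimum is over all $\mathcal K$-valued estimators, possibly randomized. It includes every conditional sampler.

### 2.2 Two Characteristics of the Kernel

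Smoothness is measured by $\operatorname{osc}$, and loss by $\|\cdot\|^2$. The first characteristic compares them:
$$\Omega(r)=\max\{\|u\|^2:u\in\Delta,\ \operatorname{osc}(u)\le r\}.$$
This function is positive and nondecreasing, with $\Omega(r)\le r$ and $\Omega(tr)\ge t^2\Omega(r)$ for $t\le1$. Shrinking a fixed $u$ gives only $\Omega(r)\gtrsim r^2$, which leads to the classical rate. The slow rate arises because $\Omega(r)$ can be of order $r$.

The second characteristic counts directions. Let $e^{H(r)}$ be the least number of sets of squared $\|\cdot\|$-diameter at most $r$ that cover $\Delta$. Define $H_*(r)$ in the same way using sets of $\operatorname{osc}$-diameter at most $r$. Put
$$\gamma=\limsup_{r\to0}\frac{\log(1+H(r))}{\log(1/r)}.$$

**Proposition 2.3.**

*(a) For every kernel, $\Omega(r)\ge r/3$ along a sequence $r\to0$.*

*(b) For every kernel, $H(2r)\le H_*(r)$, $H_*(Cr)\le CH(r)$, and $\gamma\le p/(p+1)$.*

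*(c) For the Matérn kernel and small $r$, $H_*(r)\lesssim r^{-p/s}$. There are at least $\exp(cr^{-p/s})$ distributions on $[0,1]^p$, with densities at most $2$, whose embeddings have pairwise differences $u$ satisfying $\operatorname{osc}(u)\le r$ and $\|u\|^2\ge cr$. Hence $\gamma=p/s$ and $\Omega(r)\asymp r$.*

*(d) For the Gaussian kernel and small $r$, $H_*(r)\lesssim\log^{p+1}(1/r)$ and $\Omega(r)\gtrsim r/\log^2(1/r)$. Hence $\gamma=0$.*

The proof is in Appendix D.

## 3 The Derandomized CGMMD Objective

Let $\mathcal N(i)$ index the $k$ nearest neighbors of $X_i$ among the other predictors. Given independent noise variables $\eta_{i,m}$, the objective in Appendix D.1 of CCH is
$$\hat{\mathcal L}(g)=\frac1{nkM}\sum_{i=1}^n\sum_{j\in\mathcal N(i)}\sum_{m=1}^M\big\langle\phi(Y_i)-\phi(g(\eta_{i,m},X_i)),\ \phi(Y_j)-\phi(g(\eta_{j,m},X_j))\big\rangle .$$
The case $M=1$ is ordinary CGMMD. Let $\hat g$ minimize $\hat{\mathcal L}$ over $\mathcal G$ to within $1/n$. We make the usual measurability conventions.

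Call $\mathcal G$ *admissible* if its members take values in $\mathcal Y$, their laws lie in $\mathcal M(5\sqrt d)$, and each output coordinate has pseudo-dimension at most some finite $V\ge1$. By Proposition 2.2, such classes satisfy (1.1).

A restriction on the networks is already implicit in CCH. Indeed, (1.1) implies $\|h_g(x_1)-h_g(x_2)\|^2\le2A|x_1-x_2|^\beta$, which excludes arbitrarily steep ramps in $x$.

**Lemma 3.1.** *There are admissible classes $\mathcal G_n$ of ReLU networks, with size and pseudo-dimension polynomial in $n$, such that every target in $\mathcal M(1)$ admits $g\in\mathcal G_n$ with $\sup_x\operatorname{osc}(h_g(x))\lesssim1/n$.*

The proof is in Appendix E.

## 4 Analysis and Lower Bounds

### 4.1 The Minimax Rate

**Theorem 4.1.**

*(a) For every kernel satisfying Assumption 2.1,*
$$\limsup_{n\to\infty}\,n^{1/D}R_n>0\qquad\text{and}\qquad\limsup_{n\to\infty}\frac{\log R_n}{\log n}=-\frac1{D+\gamma}.$$

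*(b) For the Matérn kernel of order $s$, $R_n\asymp n^{-1/(D+p/s)}$.*

*(c) For the Gaussian kernel, $n^{-1/D}(\log n)^{-2}\lesssim R_n\lesssim n^{-1/D}(\log n)^{(p+3)/2}$.*

*All lower bounds remain true for targets generated exactly by $\mathcal Y$-valued ReLU networks.*

The hard targets therefore have bounded, uniformly continuous samplers, as CCH require. Their moduli of continuity depend on $n$, so the theorem does not conflict with fast rates for samplers of fixed smoothness. The exponent $1/(D+\gamma)$ is strictly smaller than the classical $2/(D+2)$ unless $D=2$ and $\gamma=0$.

### 4.2 The Rate of the Empirical Sampler

Fix $\alpha\in[0,1)$ and $q\ge0$ such that
$$1+H_*(r)\lesssim r^{-\alpha}\log^q(e/r)\qquad(0<r\le1).\tag{4.1}$$
By Proposition 2.3(b), any $\alpha\in(\gamma,1)$ works with $q=0$. Constants may now depend on $\alpha$ and $q$. Set
$$\delta_n=\begin{cases}n^{-1/(D+\alpha)}&\text{if }q=0<\alpha,\\ n^{-1/(D+\alpha)}(\log n)^{1+q/2}&\text{otherwise,}\end{cases}\qquad\zeta_n=\sqrt{\frac{V\log(nM)}{nM}}.$$

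**Theorem 4.2.**

*(a) For every admissible $\mathcal G$, every target in $\mathcal M(1)$ and every $1\le k<n$,*
$$\mathbb E\mathcal L(\hat g)\le\inf_{g\in\mathcal G}\mathcal L(g)+C\big((k/n)^{1/D}+\delta_n+\zeta_n\big).$$

*(b) There is $c_0>0$ with the following property. For $1/c_0\le k\le c_0n$, there are ReLU generators $g_0,g_1$ with laws in $\mathcal M(1)$ such that, when $g_0$ generates the data,*
$$\mathbb E\mathcal L(\hat g)\ge c\,\Omega\big((k/n)^{1/D}\big)-C(\delta_n+\zeta_n).$$
*This holds for $\mathcal G=\mathcal G_n$ and for every admissible class containing $g_1$.*

**Corollary 4.3.** *Take a Matérn kernel, $\mathcal G=\mathcal G_n$, and $M$ a sufficiently large power of $n$. Uniformly over $1\le k\le c_0n$,*
$$\sup_{\mathcal M(1)}\mathbb E\mathcal L(\hat g)\asymp(k/n)^{1/D}+n^{-1/(D+\gamma)}.$$
*In this range, the sampler is minimax optimal exactly when $k=O(n^{\gamma/(D+\gamma)})$.*

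**Remark 4.4.** Part (b) also applies to ordinary CGMMD. Let $M=1$, and let $\mathcal G$ consist of $g_0$, $g_1$ and the constants. Then $V=O(1)$ and there is no approximation error. For the Gaussian kernel, $\beta=1$ and $k=\lfloor\sqrt n/\log n\rfloor$, we obtain
$$\mathbb E\mathcal L(\hat g)\ge n^{-1/(2d)}/\operatorname{polylog}n.$$
So the exponent $1/(2d)$, which CCH assert for all $k=o(\sqrt n)$, is sharp on that range for classes satisfying (1.1).

### 4.3 Suboptimality of Linear Smoothers

Let $R_n^{\rm lin}$ be the minimax risk among estimators $\hat\mu_x=\sum_iw_i\phi(Y_i)$ whose real weights depend only on $x,X_1,\dots,X_n$. These include nearest-neighbor resampling, Nadaraya–Watson smoothing and kernel ridge estimators, with any tuning that does not use the responses.

**Theorem 4.5.** *For every kernel, $\Omega(n^{-1/(D+1)})\lesssim R_n^{\rm lin}\lesssim n^{-1/(D+1)}$.*

Since $\gamma<1$, the ratio $R_n^{\rm lin}/R_n$ exceeds a positive power of $n$ infinitely often, for every kernel. For Gaussian and Matérn kernels it does so for all large $n$.

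## 5 Conclusion

Under the smoothness condition of CCH, neither a better analysis nor a different estimator can improve the exponent $\beta/d$. For kernels with $\gamma>0$, the attainable exponent is smaller still. Their derandomized objective reaches the optimal exponent, and local averaging does not.

The matching upper bound concerns global minimizers over constrained networks, with polynomially many noise draws. We do not know whether one draw per observation suffices. The range $d<2\beta$, which occurs only for a scalar predictor, is not treated here.

# Supplementary Materials

## A Selected Background and Influences

**Nearest-neighbor discrepancies.** The estimator behind CGMMD is due to Chatterjee et al. (2024). Inner-product conditions like (1.1) appear in Deb et al. (2020), where the goal is to estimate a scalar functional. CCH use such a condition to learn a whole conditional law, which raises the question studied here.

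**Rates for conditional distributions.** Pic et al. (2023) obtain the classical rate under the CRPS, with smoothness measured in the norm of the loss. Li et al. (2022) prove lower bounds for conditional mean embeddings under source conditions, by reduction to scalar regression. Chai et al. (2026) and Martino et al. (2026) prove localized oracle inequalities for generators trained with kernel scores.

The closest lower bounds are those of Tang and Yang (2025), for smooth conditional densities under Hölder integral probability metrics. Their rates also reflect resolution in both $x$ and $y$. Here no density is assumed, and an arbitrary kernel determines both the model and the loss.

**Techniques.** Fano's inequality, the Varshamov–Gilbert bound and bump constructions are standard (Tsybakov, 2009). The use of critical points to compare norms comes from the theory of widths (Buslaev and Tikhomirov, 1990). The entropy comparison rests on Artstein et al. (2004), and the dyadic decomposition follows Dudley (1969). Donoho and Johnstone (1998) give classical examples of polynomial gaps between linear and nonlinear estimators.

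## B Proofs of Theorem 4.1 and Theorem 4.5

Call probability measures $Q_1,\dots,Q_N$, with $N\ge3$, an *$(r,\rho)$-family* if all pairwise differences $u$ of their embeddings satisfy $\operatorname{osc}(u)\le r$ and $\|u\|^2\ge\rho>0$. By (2.1), $\rho\le r$.

**Lemma B.1.** *Suppose an $(r,\rho)$-family of size $N$ exists, with $r\le c$. Let $I$ be either $\max_a\mathrm{KL}(Q_a\|Q_*)$ for some probability measure $Q_*$, or $C\log(1/\rho)$. If $nr^DI\le c\log N$, then $R_n\gtrsim\rho$, even over targets generated by ReLU networks.*

### B.1 Proof of Theorem 4.1

For the upper bounds, apply Theorem 4.2(a) with $k=1$, $\mathcal G=\mathcal G_n$, and $M$ large enough that $\zeta_n\le1/n$. Lemma 3.1 and (2.1) give $R_n\lesssim\delta_n$. By Proposition 2.3, we may let $\alpha\downarrow\gamma$ in (a), take $(\alpha,q)=(p/s,0)$ in (b), and take $(\alpha,q)=(0,p+1)$ in (c).

For the lower bounds, let $\mu_{Q_+}-\mu_{Q_-}$ attain $\Omega(r)$, and put $\bar Q=(Q_++Q_-)/2$. Then $\{\bar Q,Q_+,Q_-\}$ is an $(r,\Omega(r)/4)$-family, and $\mathrm{KL}(Q_\pm\|\bar Q)\le\log2$. Lemma B.1, with $r$ a small multiple of $n^{-1/D}$, yields
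$$R_n\gtrsim\Omega(n^{-1/D}).$$
Proposition 2.3(d) now gives the lower bound in (c). Taking $n=\lfloor r^{-D}\rfloor$ along the sequence in Proposition 2.3(a) gives the first assertion of (a). It also gives the second when $\gamma=0$.

For (b), use the family in Proposition 2.3(c). Its divergences from the uniform law on $[0,1]^p$ are at most $\log 2$. Lemma B.1 therefore applies with $r$ a small multiple of $n^{-1/(D+p/s)}$.

It remains to treat a general kernel with $\gamma>0$. Choose a sequence $\rho\to0$ with $H(16\rho)=\rho^{-\gamma+o(1)}$. Take a maximal collection $Q_1,\dots,Q_{N_0}$ with pairwise squared MMD at least $\rho$. By maximality, $N_0^2$ balls of radius $2\sqrt\rho$ cover $\Delta$. Hence $\log N_0\ge H(16\rho)/2$.

Fix $\theta\in(0,1)$ and put $r=\rho^\theta$. Proposition 2.3(b) gives $H_*(r)\le\rho^{-\theta\gamma+o(1)}$. Applying the pigeonhole principle to the points $\mu_{Q_a}-\mu_{Q_1}\in\Delta$ produces an $(r,\rho)$-family with
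$$\log N\ge\tfrac12H(16\rho)-H_*(r)=\rho^{-\gamma+o(1)}.$$
For $n=\lfloor r^{-(D+\gamma)}\rfloor$ we have $nr^D\log(1/\rho)=o(\log N)$. Lemma B.1 gives $R_n\gtrsim\rho\asymp n^{-1/(\theta(D+\gamma))}$ along this sequence. Letting $\theta\uparrow1$ completes the proof. ∎

#### B.1.1 Proof of Lemma B.1

*Rounding.* Push all the measures onto a grid of $O(\rho^{-p})$ points, moving each point by at most $\varepsilon=\rho/(16L)$. Each embedding changes by at most $L\varepsilon$ uniformly. Thus the oscillation of a pairwise difference changes by at most $4L\varepsilon$. By (2.1), its squared norm changes by at most $8L\varepsilon$.

We obtain a $(2r,\rho/2)$-family, still written $Q_a$. Rounding does not increase divergences. Also, every law on the grid has divergence $O(\log(1/\rho))$ from the uniform law on the grid. So for either choice of $I$, there is $Q_*$ with $\mathrm{KL}(Q_a\|Q_*)\le I$ for all $a$.

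*Construction.* Split $[0,1]^d$ into $T^d$ congruent cubes, where $T=\lfloor r^{-1/\beta}/4\rfloor$. On a cube $E$ put $b(x)=\min\{1,4T\operatorname{dist}(x,\partial E)\}$. Then $b=1$ on the concentric cube $E'$ of half the side length. Given labels $a_E\in\{1,\dots,N\}$, define
$$P_x=\tfrac12U+\tfrac12\big[(1-b(x))Q_1+b(x)Q_{a_E}\big],\qquad x\in E.\tag{B.1}$$
Here $U$ is the measure from Lemma E.1(b), so a ReLU network generates (B.1).

If $x,x'$ lie in the same cube, then $|b(x)-b(x')|\le4T|x-x'|$. Otherwise $b(x)+b(x')\le4T|x-x'|$. The convex hull of the $\mu_{Q_a}$ has osc-diameter at most $2r$. In both cases, therefore,
$$\operatorname{osc}(\mu_x-\mu_{x'})\le r\min\{1,4T|x-x'|\}\le r(4T)^\beta|x-x'|^\beta\le|x-x'|^\beta .$$
So (B.1) lies in $\mathcal M(1)$.

*Testing.* Draw the labels independently and uniformly. Fix $E$ and condition on the other labels. Compare the sample law with the one obtained by replacing $Q_{a_E}$ with $Q_*$. By convexity, the divergence is at most $nT^{-d}I\le Cnr^DI\le\frac1{10}\log N$. Fano's inequality shows that every estimate of $a_E$ is wrong with probability at least
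$$1-\tfrac1{10}-\tfrac{\log2}{\log3}>\tfrac14 .$$

Given $\hat\mu$, estimate $a_E$ by the nearest candidate in $L^2(E';\mathcal K)$. The candidates have squared distances at least $|E'|\rho/8$. A wrong label thus forces a loss of at least $|E'|\rho/32$ on $E'$. Summing over $E$ gives $R_n\ge2^{-d}\rho/128$. ∎

### B.2 Proof of Theorem 4.5

Put $r=n^{-1/(D+1)}$. Use (B.1) with the rounded three-point family from Section B.1, taking $Q_1=\bar Q$ and independent uniform labels $\sigma_E\in\{+,-\}$. Then
$$\mu_x=\tfrac12\mu_U+\tfrac12\mu_{\bar Q}+\tfrac14\sigma_Eb(x)u,\qquad u=\mu_{Q_+}-\mu_{Q_-},\quad\|u\|^2\gtrsim\Omega(r).$$
Each $P_x$ puts mass at least $1/8$ on each of two fixed points. Hence $\mathbb E[\|\phi(Y)-\mu_X\|^2\mid X]\ge c$.

Fix $x\in E'$ and condition on the predictors. Let $n_E$ count those in $E$, and put $t=\sum_{X_i\in E}w_ib(X_i)$. The bias is $\frac14\sigma_E(t-1)u$ plus terms not involving $\sigma_E$. After averaging over signs, the conditional squared error is at least
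$$c\sum_iw_i^2+\tfrac1{16}(1-t)^2\|u\|^2 .$$
If $t\le1/2$, the second term is $\gtrsim\Omega(r)$. Otherwise Cauchy–Schwarz gives $\sum_iw_i^2\ge1/(4n_E)$. With probability at least $1/2$ we have $n_E\le2nT^{-d}\lesssim1/r$. Since $r\ge\Omega(r)$, integrating over $x$ proves the lower bound.

For the upper bound, average $\phi(Y_i)$ over the $k$ nearest neighbors of $x$. By (2.1), $\|\mu_x-\mu_{x'}\|^2\le|x-x'|^\beta$. Jensen's inequality and (E.1), applied to $n+1$ points, bound the risk by $C(1/k+(k/n)^{1/D})$. Take $k\asymp n^{1/(D+1)}$. ∎

## C Proofs of Theorem 4.2 and Corollary 4.3

Put $\xi_i=\phi(Y_i)-\mu_{X_i}\in\Delta$ and
$$a_{ij}=\big(\mathbf 1\{j\in\mathcal N(i)\}+\mathbf 1\{i\in\mathcal N(j)\}\big)/k.$$
This matrix is symmetric, and its row sums are at most $C$ by (E.1). Let $\bar{\mathcal L}$ be the expectation of $\hat{\mathcal L}$ over the noise. Distinct observations use independent noise, so
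$$\bar{\mathcal L}(g)=\text{(a term free of }g)+Z(h_g)+B(h_g),$$
where
$$Z(h)=\frac1n\sum_{i,j}a_{ij}\langle\xi_i,h(X_j)\rangle,\qquad B(h)=\frac1{nk}\sum_i\sum_{j\in\mathcal N(i)}\langle h(X_i),h(X_j)\rangle .$$
Write $\|h\|_n^2=n^{-1}\sum_i\|h(X_i)\|^2$.

**Lemma C.1.** $\mathbb E\sup_g|\hat{\mathcal L}(g)-\bar{\mathcal L}(g)|\lesssim\zeta_n$.

**Lemma C.2.** $\mathbb E\sup_g|Z(h_g)|+\mathbb E\sup_g\big|\|h_g\|_n^2-\mathcal L(g)\big|\lesssim\delta_n$, *uniformly in $k$.*

### C.1 Proof of Theorem 4.2

By the lemmas and the definition of $\hat g$, every fixed $g\in\mathcal G$ satisfies
$$\mathbb EB(h_{\hat g})\le\mathbb EB(h_g)+C(\delta_n+\zeta_n).\tag{C.1}$$

*Part (a).* By (2.1),
$$\sup_g\big|B(h_g)-\|h_g\|_n^2\big|\lesssim\frac1{nk}\sum_i\sum_{j\in\mathcal N(i)}|X_i-X_j|^\beta .$$
The right side has expectation $O((k/n)^{1/D})$ by (E.1). Combining this with (C.1) and Lemma C.2 proves (a).

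*Part (b).* Let $v_d$ be the volume of the unit ball, put $\varepsilon=(k/(nv_d))^{1/d}$, and choose $J$ uniformly from $\mathcal N(1)$. Consider the ball around $X_1$ that reaches its $(k+1)$-st neighbor. Its probability mass has the Beta$(k+1,n-k-1)$ law. Given the ball, $X_J$ is uniform on its intersection with the cube.

As $k\to\infty$ and $k/n\to0$, the ball lies inside the cube with probability tending to one, and its radius divided by $\varepsilon$ tends to one in probability. Hence $(X_J-X_1)/\varepsilon$ converges in law to the uniform distribution on the unit ball.

The first coordinate of that distribution has characteristic function proportional to $t^{-d/2}\mathsf J_{d/2}(t)$, where $\mathsf J$ is the Bessel function. This is negative at some $t>0$, which we fix. For small $c_0$ and $1/c_0\le k\le c_0n$, it follows that
$$\mathbb E\cos\big(t(X_J-X_1)_1/\varepsilon\big)\le-c.$$
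By the addition formula, one of the functions $\cos(tx_1/\varepsilon)$ and $\sin(tx_1/\varepsilon)$ has expected product at most $-c/2$ at $X_1$ and $X_J$. Let $\vartheta$ be a sufficiently fine piecewise linear interpolant of it. Then $|\vartheta|\le1$, $\vartheta$ is $(t/\varepsilon)$-Lipschitz, and $\mathbb E\,\vartheta(X_1)\vartheta(X_J)\le-c/4$.

Put $r=(\varepsilon/t)^\beta\asymp(k/n)^{1/D}$. Take rounded $Q_\pm$ as in Section B.2, so that $\operatorname{osc}(u)\le2r$ and $\|u\|^2\gtrsim\Omega(r)$. By Lemma E.1(b), there are ReLU networks $g_0$ and $g_1$ generating
$$\tfrac12U+\tfrac12\bar Q\qquad\text{and}\qquad\tfrac12U+\tfrac12\bar Q+\tfrac14\vartheta(x)(Q_+-Q_-).$$
The first law does not depend on $x$. The embedding of the second has increments of oscillation at most $r\min\{1,t|x-x'|/\varepsilon\}\le|x-x'|^\beta$. So both lie in $\mathcal M(1)$.

Under the target $g_0$ we have $h_{g_1}=-\vartheta u/4$, and therefore
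$$\mathbb EB(h_{g_1})\le-c\,\Omega(r).$$
If $\mathcal G=\mathcal G_n$, replace $g_1$ by its approximant from Lemma 3.1. By (2.1), this changes $B$ by $O(1/n)$.

The bounded row sums give $B(h)\ge-C\|h\|_n^2$ for all $h$. Thus (C.1) implies
$$C\,\mathbb E\|h_{\hat g}\|_n^2\ge c\,\Omega(r)-C(\delta_n+\zeta_n).$$
Lemma C.2 completes the proof. ∎

#### C.1.1 Proof of Lemma C.1

Condition on the data. Every vertex meets $O(k)$ directed edges, so greedy coloring splits the edges into $O(k)$ matchings. Within a matching, the summands of $\hat{\mathcal L}$ use disjoint noise variables and are independent. There are at most $nM$ of them. Each is a bounded Lipschitz function of two generator outputs.

On the $nM$ generator inputs, $\mathcal G$ has a uniform $(nM)^{-1}$-cover of log-cardinality $O(V\log(nM))$ (Anthony and Bartlett, 1999, Theorem 12.2). Symmetrization and the maximal inequality for finitely many Rademacher sums bound the expected supremum of each centered matching sum by $C\sqrt{nMV\log(nM)}$. Sum over the matchings and divide by $nkM$. ∎

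#### C.1.2 Proof of Lemma C.2

Each $h=h_g$ takes values in $\Delta$ and satisfies $\operatorname{osc}(h(x)-h(x'))\le C|x-x'|^\beta$. Put $r_l=2^{-l\beta}$. Let $h_l(x)$ be the value of $h$ at the center of the dyadic cube of side $2^{-l}$ containing $x$, and let $h_{-1}=0$. On each of these $r_l^{-D}$ cubes, $h_l-h_{l-1}$ is a constant belonging to
$$\mathcal F_l=\{f\in2\Delta:\operatorname{osc}(f)\le Cr_l\}.$$
Stop at a level $l^*$ with $r_{l^*}\asymp n^{-1/(D+\alpha)}$. By (2.1), $|Z(h-h_{l^*})|\lesssim r_{l^*}$.

Condition on the predictors. For a level-$l$ cube $E$ containing $n_E$ of them, put $w_{iE}=\sum_{j:X_j\in E}a_{ij}$. Then $w_{iE}\le C$ and $\sum_iw_{iE}\le Cn_E$, so $\sum_iw_{iE}^2\lesssim n_E$.

The variables $\langle\xi_i,f\rangle$ are independent, centered, and bounded by $\operatorname{osc}(f)$. By Hoeffding's inequality, the process $f\mapsto\sum_iw_{iE}\langle\xi_i,f\rangle$ is sub-Gaussian for the seminorm $C\sqrt{n_E}\operatorname{osc}$. Dudley's entropy bound and (4.1) give
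$$\mathbb E\sup_{f\in\mathcal F_l}\Big|\sum_iw_{iE}\langle\xi_i,f\rangle\Big|\lesssim\sqrt{n_E}\int_0^{Cr_l}\!\sqrt{1+H_*(t/2)}\,dt\lesssim\sqrt{n_E}\;r_l^{1-\alpha/2}\log^{q/2}(e/r_l).$$
Since $\sum_E\sqrt{n_E}\le\sqrt n\,r_l^{-D/2}$,
$$\mathbb E\sup_g|Z(h_g)|\lesssim r_{l^*}+n^{-1/2}\sum_{l\le l^*}r_l^{1-(D+\alpha)/2}\log^{q/2}(e/r_l)\lesssim\delta_n .$$
In the last step, the sum has $O(\log n)$ nondecreasing terms, and they grow geometrically when $\alpha>0$.

For the second supremum, (2.1) shows that $x\mapsto\|h(x)\|^2$ is bounded and $\beta$-Hölder, uniformly in $g$. The same decomposition, applied to this scalar function, bounds the expected supremum by a constant times
$$r_{l^*}+\sum_{l\le l^*}r_l\sum_E\mathbb E\big|n_E/n-|E|\big|\le r_{l^*}+n^{-1/2}\sum_{l\le l^*}r_l^{1-D/2}\lesssim\delta_n .\qquad∎$$

### C.2 Proof of Corollary 4.3

Take $(\alpha,q)=(\gamma,0)$ and $M$ with $\zeta_n\le1/n$. The upper bound follows from Theorem 4.2(a) and Lemma 3.1. The worst-case risk is always at least $R_n\gtrsim\delta_n$. If $(k/n)^{1/D}$ exceeds a large multiple of $\delta_n$, then $k\ge1/c_0$. In that case Theorem 4.2(b) and $\Omega(r)\asymp r$ give the lower bound $c(k/n)^{1/D}$. ∎

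## D When Is Oscillation Comparable to Squared MMD?

This appendix proves Proposition 2.3. We write $\|\nu\|_1$ for the total variation norm of a signed measure.

### D.1 Proof of Proposition 2.3(a)

Fix $\varepsilon>0$ and partition $\mathcal Y$ into sets $\mathcal Y_1,\dots,\mathcal Y_j$ of diameter at most $\varepsilon$. Choose a set $S_0$ of $j+2$ points. The space $W_0$ of zero-mass signed measures on $S_0$ has dimension $j+1$. As $\mathsf K$ is characteristic, there is $\kappa>0$ with $\|\mu_\nu\|^2\ge\kappa\|\nu\|_1^2$ on $W_0$.

Enlarge $S_0$ to a finite $\kappa/(4L)$-net $S$ of $\mathcal Y$. Let $W\subset\mathbb R^S$ be the space of zero-mass signed measures on $S$. Choose $\tau>1$ so close to one that $F(\nu)=\|\nu\|_{\ell^\tau}$ satisfies $F(\nu)\le\|\nu\|_1\le2F(\nu)$.

The function $F$ is even and $C^1$ on the Euclidean sphere $\Sigma=\{\nu\in W:\|\mu_\nu\|=1\}$. By Theorem E.2,
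$$\lambda=\inf_{\operatorname{genus}(\Gamma)\ge j+1}\ \max_\Gamma F$$
is a critical value. Taking $\Gamma=\Sigma\cap W_0$ shows that $\kappa\lambda^2\le1$.

Conversely, every $\Gamma$ in the infimum contains a zero of the odd map $\nu\mapsto(\nu(\mathcal Y_i))_{i\le j}$. At such a zero, the Lipschitz property gives $\sup|\mu_\nu|\le L\varepsilon\|\nu\|_1$. Hence $1=\int\mu_\nu\,d\nu\le4L\varepsilon F(\nu)^2$. It follows that $\lambda^2\ge1/(4L\varepsilon)$.

Let $\nu$ be a critical point at level $\lambda$. The Lagrange condition reads
$$\operatorname{sgn}(\nu_y)\,(|\nu_y|/\lambda)^{\tau-1}=\theta\mu_\nu(y)+\theta'\qquad(y\in S).$$
Summing against $\nu$ gives $\theta=\lambda$. The left side lies in $[-1,1]$, so $\mu_\nu$ oscillates by at most $2/\lambda$ on $S$. Since $\mu_\nu$ is $2L\lambda$-Lipschitz,
$$\operatorname{osc}(\mu_\nu)\le2/\lambda+\kappa\lambda\le3/\lambda .$$

Put $t=\|\nu\|_1\in[\lambda,2\lambda]$ and $u=2\mu_\nu/t\in\Delta$. Then
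$$0<\|u\|^2=4/t^2\le16L\varepsilon,\qquad\operatorname{osc}(u)\le6/(\lambda t)\le3\|u\|^2 .$$
Thus $\Omega(r)\ge r/3$ at $r=3\|u\|^2$, and this $r$ tends to zero with $\varepsilon$. ∎

### D.2 Proof of Proposition 2.3(b)

For $u,v\in\Delta$, (2.1) gives $\|u-v\|^2\le2\operatorname{osc}(u-v)$. Hence $H(2r)\le H_*(r)$.

For the reverse inequality, let $\Gamma\subset\Delta$ be the convex hull of a finite symmetric $\sqrt r$-net of $\Delta$. Let $\Pi$ be the orthogonal projection onto its span. By (2.1),
$$\operatorname{osc}(f)\le\max_{u\in\Gamma}\langle\Pi f,u\rangle+\sqrt r\,\|f\|.$$
Within its span, $\Gamma$ is covered by $e^{H(r)}$ balls of radius $\sqrt r$. Theorem E.3 and the last display therefore split the unit ball of $\mathcal K$ into $e^{CH(r)}$ sets of osc-diameter at most $C\sqrt r$. Now cover $\Delta$ by $e^{H(r)}$ balls of radius $\sqrt r$, and apply this splitting, rescaled, to each. This gives $H_*(Cr)\le(1+C)H(r)$.

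Finally, $\|\phi(y)-\phi(y')\|^2\le2L|y-y'|$, so $O(\varepsilon^{-2p})$ balls of radius $\varepsilon$ cover $\phi(\mathcal Y)$. The set $\Delta$ is the difference set of the closed convex hull of $\phi(\mathcal Y)$. Theorem E.4(a) with $\varepsilon\asymp\sqrt r$ gives $H(r)\lesssim r^{-p/(p+1)}$. ∎

### D.3 Proof of Proposition 2.3(c)

Finite measures embed boundedly in the Besov space $B^0_{1,\infty}(\mathbb R^p)$. Convolution with the Bessel potential $\psi$ maps this space boundedly into $B^s_{1,\infty}$. Theorem E.4(b) therefore gives $H_*(r)\lesssim r^{-p/s}$.

Fix a nonzero $\varphi\in C_c^\infty((0,1)^p)$ with $\int\varphi=0$ and $|\varphi|\le1$. Put $\ell=\lceil(\Lambda/r)^{1/s}\rceil$, with $\Lambda$ a large constant. Consider the densities on $[0,1]^p$ given by
$$1+\sum_{z\in\{0,\dots,\ell-1\}^p}\omega_z\,\varphi(\ell y-z),\qquad\omega_z\in\{0,1\}.$$
The Varshamov–Gilbert bound supplies at least $2^{\ell^p/8}$ of them at pairwise Hamming distance at least $\ell^p/8$.

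Let $f$ be the difference of two of these densities, and $u$ the difference of their embeddings. Then $\int f^2\gtrsim1$, and the Sobolev norms satisfy $\|f\|_{W^{j,2}}\lesssim_j\ell^j$ for integers $j\ge0$. The Matérn RKHS on $\mathbb R^p$ is $W^{s/2,2}$ with an equivalent norm, so interpolation gives $\|f\|\lesssim\ell^{s/2}$. Since $\int f^2=\langle f,u\rangle$, we obtain $\|u\|^2\gtrsim\ell^{-s}\gtrsim r/\Lambda$.

For large $\Lambda$ we have $H_*(r)\le\ell^p(\log2)/16$. By the pigeonhole principle, at least $2^{\ell^p/16}$ of the embeddings have pairwise oscillation at most $r$. ∎

### D.4 Proof of Proposition 2.3(d)

Every $u\in\Delta$ has the form $e^{-a|y|^2/2}\sum_{\mathbf j}c_{\mathbf j}y^{\mathbf j}$, with $|c_{\mathbf j}|\le2a^{|\mathbf j|}/\mathbf j!$. Truncate at degree $C\log(1/r)$. Then discretize each of the $O(\log^p(1/r))$ remaining coefficients with step $r^2$. This proves the entropy bound.

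For the bound on $\Omega$, it suffices to treat $p=1$. Placing a signed measure on the first coordinate axis preserves the norm of its embedding and does not increase its supremum norm.

Put $w(y)=e^{-ay^2/2}$. The functions $(a^l/l!)^{1/2}y^lw(y)$ form an orthonormal basis of $\mathcal K$ (Steinwart et al., 2006). Let $T_j$ be the Chebyshev polynomials and $\varpi$ the arcsine law on $[-1,1]$. Define
$$u_j=\int\phi\,w^{-1}T_j\,d\varpi,\qquad v_j=wT_j,\qquad\lambda_j=(a/4)^j/j!.$$
Then $\langle f,u_j\rangle=\int(f/w)T_j\,d\varpi$. In particular $\langle v_j,u_l\rangle=\frac12\mathbf 1\{j=l\}$ for $j\ge1$.

The only nonzero moments of $T_j$ are $\int y^{j+2i}T_j\,d\varpi=2^{-j-2i}\binom{j+2i}{i}$ for $i\ge0$. Using $j!(j+2i)!/(j+i)!^2\le4^i$, we get
$$\|u_j\|^2=\sum_{i\ge0}\Big(\frac a4\Big)^{j+2i}\frac{(j+2i)!}{i!^2(j+i)!^2}\le\lambda_j\sum_{i\ge0}\frac{(a/2)^{2i}}{i!^2}\lesssim\lambda_j .$$
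The coefficient of $y^{j-2i}$ in $T_j$ has modulus at most $2^j(j/4)^i/i!$. Using $j!/(j-2i)!\ge(j/e)^{2i}$, we get
$$\|v_j\|^2\le\sum_{i\le j/2}\frac{4^j(j/4)^{2i}(j-2i)!}{i!^2\,a^{j-2i}}\le\lambda_j^{-1}\sum_{i\ge0}\frac{(ea/4)^{2i}}{i!^2}\lesssim\lambda_j^{-1}.$$

For odd $N$, let $f=\sum_{j\le N,\ j\text{ odd}}c_ju_j$ be the component of $u_N$ orthogonal to $u_1,u_3,\dots,u_{N-2}$. It has three properties.

1. Since $\langle f,v_N\rangle=1/2$ and $\|f\|\le\|u_N\|$, we have $\|f\|^2\asymp\lambda_N$.
2. We have $|c_j|=2|\langle f,v_j\rangle|\lesssim\sqrt{\lambda_N/\lambda_j}$. As $\lambda_{j+1}/\lambda_j\to0$, the sum of the $|c_j|$ is bounded. Thus $f$ embeds an odd measure of bounded total variation, and $cf\in\Delta$.
3. The inner products $\langle f,u_j\rangle$ vanish for $j<N$, by orthogonality and parity. For $j\ge N$ they are $O(\sqrt{\lambda_N\lambda_j})$. Summing the Chebyshev series of $f/w$ gives $\sup|f|\lesssim\lambda_N$.

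Hence $\Omega(C\lambda_N)\gtrsim\lambda_N$ for all odd $N$. Given small $r$, take the least odd $N$ with $C\lambda_N\le r$. Then $\lambda_{N-2}\gtrsim r$, so $N\lesssim\log(1/r)$ and $\lambda_N\gtrsim r/N^2$. ∎

## E Technical Results

### E.1 Exact ReLU Samplers

**Lemma E.1.** *Let $S=\{y_1,\dots,y_J\}\subset\mathcal Y$ with $J\ge2$. There are probability measures $U_0,U$, depending only on $S$, such that the following holds for every continuous piecewise linear family $\pi_x$ of probability vectors on $S$.*

*(a) For each $\kappa\in(0,1)$, a $\mathcal Y$-valued ReLU network generates $\kappa U_0+(1-\kappa)\pi_x$.*

*(b) Such a network also generates $\frac12U+\frac12\pi_x$. The measure $U$ has mass at least $1/4$ at each of $\pm(1,\dots,1)$.*

*Proof.* Put $\tau=\kappa/(J-1)$, $F_j(x)=(1-\kappa)\sum_{l\le j}\pi_x(y_l)+(j-1)\tau$, and $\chi(t)=t_+-(t-1)_+$. Define
$$g(\eta,x)=y_1+\sum_{j<J}(y_{j+1}-y_j)\,\chi\big((\eta-F_j(x))/\tau\big).$$
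As $\eta$ runs through $[0,1]$, this path rests at $y_j$ for time $(1-\kappa)\pi_x(y_j)$. It crosses each segment $[y_j,y_{j+1}]$ at constant speed in time $\tau$. Continuous piecewise linear functions are ReLU networks (Arora et al., 2018). This proves (a), with $U_0$ the average of the uniform laws on the segments.

For (b), add the two corners to $S$, and let $Q_0$ be uniform on them. Apply (a) on the enlarged set to $\frac13Q_0+\frac23\pi_x$, with $\kappa=1/4$. This gives the claim with $U=(U_0+Q_0)/2$. ∎

### E.2 Proof of Lemma 3.1

Use the standard (Kuhn) triangulation of $[0,1]^d$ with mesh $\varepsilon=1/\lceil n^{1/\beta}\rceil$. At each vertex, round the target law to a fixed grid of $O(n^p)$ responses, with osc-error at most $\varepsilon^\beta$. Interpolate the probability vectors linearly to obtain $\pi_x$.

Along a coordinate edge, the embedding changes by at most $3\varepsilon^\beta$ in oscillation. So in that seminorm the interpolant is $3\sqrt d\,\varepsilon^{\beta-1}$-Lipschitz. It also lies within $(1+\sqrt d)\varepsilon^\beta$ of $\mu_x$. Using the first bound when $|x-x'|\le\varepsilon$ and the second otherwise shows that $\pi\in\mathcal M(5\sqrt d)$.

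Apply Lemma E.1(a) with $\kappa=1/n$. This adds an error $O(1/n)$ and does not increase the Hölder constant.

The nodal basis functions are translates of one piecewise linear function. Hence a single architecture of polynomial size serves all targets. Let $\mathcal G_n$ consist of its $\mathcal Y$-valued networks with laws in $\mathcal M(5\sqrt d)$. A ReLU architecture with $\mathcal S$ weights and depth $\mathcal H$ has pseudo-dimension $O(\mathcal H\mathcal S\log\mathcal S)$ (Bartlett et al., 2019), which is polynomial here. ∎

### E.3 Classical Results

For the uniform design, almost surely and in expectation respectively,
$$\max_j\#\{i:j\in\mathcal N(i)\}\le C_dk,\qquad\mathbb E\max_{j\in\mathcal N(1)}|X_1-X_j|^\beta\lesssim(k/n)^{1/D}.\tag{E.1}$$
The first bound is Stone's cone lemma (Györfi et al., 2002, Chapter 6). For the second, the ball around $X_1$ reaching its $k$-th neighbor has expected mass $k/n$. Its mass is at least $c_d$ times the $d$-th power of its radius, so Jensen's inequality applies.

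The *genus* of a compact symmetric set is the least $j$ for which it admits an odd continuous map into $\mathbb R^j\setminus\{0\}$. The unit sphere of a $j$-dimensional space has genus $j$.

**Theorem E.2** (Lusternik–Schnirelmann; Rabinowitz, 1986, Chapters 7–8). *Let $F$ be an even $C^1$ function on the unit sphere $\Sigma$ of an $N$-dimensional Euclidean space, and let $j\le N$. The infimum of $\max_\Gamma F$ over compact symmetric $\Gamma\subset\Sigma$ of genus at least $j$ is a critical value of $F$.*

**Theorem E.3** (Artstein et al., 2004). *Let $N(\Gamma,\Gamma')$ be the least number of translates of $\Gamma'$ that cover $\Gamma$. There is a universal $C$ such that, for every symmetric convex body $\Gamma$ in a Euclidean space with unit ball $\mathbb B$ and every $\varepsilon>0$,*
$$\log N(\mathbb B,C\varepsilon\Gamma^\circ)\le C\log N(\Gamma,\varepsilon\mathbb B),$$
*where $\Gamma^\circ$ is the polar body.*

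**Theorem E.4.**

*(a) (Carl, 1997.) If a subset of a Hilbert space has $\varepsilon$-covering numbers $O(\varepsilon^{-v})$, then its closed convex hull has log-covering numbers $O(\varepsilon^{-2v/(v+2)})$.*

*(b) (Edmunds and Triebel, 1996, Section 3.3.) For $s>p$, a bounded subset of $B^s_{1,\infty}$ on a ball in $\mathbb R^p$ has log-covering numbers $O(\varepsilon^{-p/s})$ in the supremum norm.*
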